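\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem*{remark}{Remark}

\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\L{\mathbb{L}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathcal{V}}
\def\D{\mathcal{D}}
\newcommand{\Nm}{N_{\max}}
\newcommand{\Nt}{N_{\mathrm{thr}}}
\newcommand{\hN}{\widehat N}
\newcommand{\hf}{\widehat f}
\newcommand{\hk}{\widehat\kappa}
\newcommand{\Gerg}{G_{\mathrm{erg}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Crit}{\operatorname{Crit}}

\title{Two Minimal Penalties for Wavelet Density Estimation\\
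by Penalized Comparison to Overfitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how large the penalty $\kappa2^{Nd}/n$ must be when
the level $N$ of a wavelet projection density estimator on $\R^d$ is chosen by
Penalized Comparison to Overfitting (PCO). For a fixed density the critical
value is $\kappa=1$. We prove that the minimax rate over a Besov ball is
attained if and only if $\kappa>G^*$, the maximum of the diagonal of the
projection kernel, and that $G^*>1$ for every continuous compactly supported
scaling function. For $\kappa\le G^*$ the maximal risk is asymptotically that of
the overfitting estimator. Thus Mallows' choice $\kappa=2$, although efficient
for each fixed density, has only a logarithmic uniform rate for the four-tap
Daubechies wavelet on the line, and for every such scaling function in high
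dimension. We also find the best oracle constant that a minimax deterministic
penalty can have, the critical multiplier of the slope heuristic, which is given
by an ergodic optimization problem, and the exact rate between the two
thresholds in terms of the size of the support.
\end{abstract}

\section{Introduction}

A penalized selection rule replaces the choice of a smoothing parameter by the
choice of a constant in front of the penalty. Too large a constant costs a
bounded factor in the risk, whereas too small a constant destroys the rate of
convergence. The boundary between these behaviours, called the minimal penalty,
is therefore the basic quantity in the calibration of such a rule.

Several lines of research address this boundary. In density estimation, Birg\'e
and Massart \cite{BM97} considered nested $D$-dimensional models on which
$\|h\|_\infty^2\le\Phi^2D\|h\|^2$, and proved oracle inequalities for the
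penalty $K\Phi^2D/n$ with any $K>1$; see also \cite[Chapter~7]{Massart}. In the
Gaussian setting they later identified the minimal penalty and showed that twice
this penalty is optimal \cite{BM07}. Arlot and Massart \cite{AM} developed this
slope heuristic into a general calibration algorithm, surveyed in
\cite{ArlotSurvey}. Lerasle \cite{Lerasle} and Lerasle, Magalh\~aes and
Reynaud-Bouret \cite{LMR} proved that for projection density estimators the
minimal penalty is the integrated variance, which in general depends on the
unknown density. In heteroscedastic regression, Arlot \cite{ArlotHet} showed
that penalties depending only on the dimension lose a constant factor, and that
Mallows' $C_p$ can overfit.

More recently, Hoang, Nguyen and Nguyen \cite{HNN} applied the PCO method of
Lacour, Massart and Rivoirard \cite{LaMaRi} to wavelet projection estimators on
the whole real line. Their penalty is deterministic and proportional to $2^N/n$.
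They obtain the minimax rate over Besov balls of densities bounded by $U$,
provided the constant exceeds a threshold that grows linearly in $U$. The
periodic function $G(x)=\sum_k\varphi(x-k)^2$, where $\varphi$ is the scaling
function, enters their analysis in two ways. A bound on its \emph{maximum}
controls the variance from above, and its \emph{mean}, equal to $1$, shows that
this control has the right order.

This raises a question that, to our knowledge, has not been considered: is the
true threshold the mean of $G$ or its maximum? The two agree for regular
histograms, the trigonometric system and convolution kernels, the usual examples
in which a minimal penalty is computed explicitly. For wavelets, the variance
involves $G(2^N\cdot)$ integrated against the density, and one might expect the
oscillations to average out over a smoothness class.

In this work, we show that both values are thresholds and that, for continuous
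scaling functions, they always differ. The mean governs each fixed density and
the maximum $G^*$ governs the Besov ball. Our contribution has four parts, all
valid on $\R^d$. First, the penalty $\kappa2^{Nd}/n$ gives the minimax rate if
and only if $\kappa>G^*$. We obtain the exact asymptotic maximal risk for
$\kappa\le G^*$, including the critical value, and the order of its blow-up as
$\kappa\downarrow G^*$. Second, among minimax deterministic penalties of any
shape, the best leading constant in the oracle inequality is $\max(1,G^*-1)$,
which grows exponentially with $d$. Third, the slope heuristic does not remove
the difficulty: its critical multiplier is $G^*/\Gerg$, where $\Gerg$ is the
smallest average of $G$ under an invariant measure of the doubling map. Fourth,
for $1<\kappa<G^*$ we find the rate as a function of the size of the support.

\medskip
Section~\ref{sec:est} introduces the estimators and shows that $G^*>1$, and
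Section~\ref{sec:sel} defines the selection rules. The theorems are stated in
Section~\ref{sec:res}, evaluated for standard wavelets in
Section~\ref{sec:num}, and proved in Section~\ref{sec:proofs}.

\bigskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the norm of $\L^2(\R^d)$,
$\|\cdot\|_{(s)}$ for the $\L^2$-Sobolev norm of order $s$, and
$\T^d=\R^d/\Z^d$. The positive constants $c,C$ may change from line to line.
Unless indicated, they depend only on $\varphi$, $d$ and the parameters
$r,q,L,U$ of the class.

\section{Wavelet projection estimators}\label{sec:est}

\subsection{Estimators and technical conditions}

Let $\varphi$ be the real scaling function of an orthonormal multiresolution
analysis of $\L^2(\R)$, with $\int\varphi=1$. We assume throughout:
\begin{itemize}
\item[\textbf{(A)}] $\varphi$ is continuous and supported in $[-A,A]$ for an
integer $A$.
\item[\textbf{(S)}] The integer translates of $\varphi$ reproduce the
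polynomials of degree less than $\mathcal S$, where $\mathcal S\ge1$. In
particular $\sum_k\varphi(x-k)=1$.
\end{itemize}
These conditions hold for the Daubechies, symlet and coiflet scaling functions
other than the Haar function \cite{Daubechies}. For $N\in\N$ and $k\in\Z^d$ put
$\varphi_{N,k}(x)=2^{Nd/2}\prod_i\varphi(2^Nx_i-k_i)$. Let $P_N$ be the
orthogonal projection onto the closed span $\V_N$ of these functions, with
kernel $K_N(x,y)=\sum_k\varphi_{N,k}(x)\varphi_{N,k}(y)$. Given independent
observations $X_1,\dots,X_n$, $n\ge3$, with bounded density $f$, set
\[
\hf_N:=\frac1n\sum_{i=1}^nK_N(X_i,\cdot),\qquad f_N:=P_Nf,\qquad
B_N:=\|f-f_N\|^2,\qquad t_N:=\frac{2^{Nd}}n .
\]

\subsection{The diagonal of the projection kernel}

Define the continuous periodic functions
\[
G_1(x):=\sum_{k\in\Z}\varphi(x-k)^2,\qquad G(x_1,\dots,x_d):=\prod_{i=1}^dG_1(x_i),
\]
so that $K_N(x,x)=2^{Nd}G(2^Nx)$. Orthonormality gives $\int_{\T^d}G=1$, and
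\textbf{(S)} gives $\gamma:=\min G\in(0,1]$. The variance of $\hf_N$ is
\begin{equation}\label{eq:var}
\E\|\hf_N-f_N\|^2=g_Nt_N-\frac{\|f_N\|^2}n,\qquad
g_N=g_N(f):=\int G(2^Nx)f(x)\,dx .
\end{equation}
For a probability measure $\mu$ on $\T^d$ we likewise write
$g_N(\mu)=\int G(2^Nx)\,d\mu(x)$. Our results involve the two constants
\[
G^*:=\max G=(\max G_1)^d,\qquad
\Gerg:=\min\Bigl\{\int G\,d\mu:\ \mu\text{ is invariant under }x\mapsto2x\Bigr\},
\]
where $\mu$ ranges over probability measures on $\T^d$. The minimum exists by
weak compactness, and $\gamma\le\Gerg\le1$. Such quantities are the subject of
ergodic optimization \cite{Jenkinson}. Since any weak limit of empirical
measures of longer and longer orbit segments is invariant,
\begin{equation}\label{eq:erg}
\liminf_{m\to\infty}\ \min_{x}\ \frac1m\sum_{j=0}^{m-1}G(2^jx)\ \ge\ \Gerg .
\end{equation}

The function $G_1$ also appears in the theory of confidence bands
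\cite{GN10}, and Bull \cite{Bull} computed its maximum for a number of wavelets.
It is constant for the Haar function, but never under \textbf{(A)}.

\begin{proposition}\label{prop:gap}
One has $G^*>1$.
\end{proposition}

\begin{proof}
As $G_1$ has mean $1$, it suffices to show that it is not constant. The function
$\varphi$ satisfies a finite refinement equation
$\varphi(x)=\sum_ka_k\varphi(2x-k)$. Comparing the two sides shows that the left
endpoint of its support is the first index $k$ with $a_k\ne0$. After an integer
translation this index is $0$. Choose $x\in(0,1)$ with $\varphi(x)\ne0$. Then
$\varphi(2^{-m}x)=a_0^m\varphi(x)$ tends to $\varphi(0)=0$, so $0<|a_0|<1$.

The vectors $y_m=(\varphi(2^{-m}x+i))_{0\le i<2A}$ satisfy $y_{m+1}=Qy_m$ with
$Q=(a_{2i-j})_{i,j}$. Hence, for large $m$,
\[
y_m=\sum_{z\in\Lambda}z^mp_z(m),
\]
where $\Lambda\subset\mathbb C\setminus\{0\}$ is finite and the $p_z$ are nonzero
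vector-valued polynomials. The sequences $(m^iz^m)$ are linearly independent on
every tail, so the first coordinate shows that $a_0\in\Lambda$. Thus
$\varrho:=\min_{z\in\Lambda}|z|<1$. Now
\[
G_1(2^{-m}x)=|y_m|^2=\sum_{z,z'\in\Lambda}(z\overline{z'})^m
\langle p_z(m),p_{z'}(m)\rangle .
\]
The equality $z\overline{z'}=\varrho^2$ forces $z=z'$ and $|z|=\varrho$. The
coefficient of $\varrho^{2m}$ is therefore the nonzero polynomial
$\sum_{|z|=\varrho}|p_z(m)|^2$, and $G_1(2^{-m}x)$ is not constant in $m$.
\end{proof}

The proposition says that a certain self-affine curve does not lie on a sphere.
See Feng and K\"aenm\"aki \cite{FK} for general results of this kind, and
Nielsen \cite{Nielsen} for a similar use of the extreme filter coefficients as
eigenvalues.

\subsection{Besov classes and the bias bound}

Let $\Pi_0f$ and $\Pi_jf$, $j\ge1$, be the parts of $f$ with frequencies in
$\{|\omega|\le1\}$ and $\{2^{j-1}<|\omega|\le2^j\}$. We norm $B^r_{2,q}(\R^d)$ by
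$\|f\|_B:=\|(2^{jr}\|\Pi_jf\|)_{j\ge0}\|_{\ell^q}$. Since the radius below is
arbitrary, an equivalent norm leads to the same results. Fix $0<r<\mathcal S$,
$1\le q\le\infty$ and $L,U\in(0,\infty)$, and consider, as in \cite{HNN},
\[
\D:=\Bigl\{f\ge0:\ \int f=1,\ \|f\|_B\le L,\ \|f\|_\infty\le U\Bigr\}.
\]
The classical minimax rate for this class is $v_n:=n^{-2r/(2r+d)}$.

We use two standard inequalities, valid for $N\in\N$ and any fixed integer
$s>r$:
\begin{equation}\label{eq:besov}
\|h-P_Nh\|\le C\,2^{-Nr}\|h\|_B,\qquad
\|h\|_B\le C\,\|h\|^{1-r/s}\,\|h\|_{(s)}^{r/s}.
\end{equation}
For the first, see \cite[Proposition~4.3.8]{GN16} and
\cite[Chapter~3]{Cohen}. The second follows by summing
$2^{jr}\|\Pi_jh\|\le C2^{jr}\min(\|h\|,2^{-js}\|h\|_{(s)})$ over $j$. In
particular,
\begin{equation}\label{eq:bias}
B_N\le C\,2^{-2Nr}=C\,v_n\,(v_n/t_N)^{2r/d},\qquad f\in\D .
\end{equation}
The level $N_*:=\lfloor(\log_2n)/(2r+d)\rfloor$ satisfies
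$t_{N_*}\le v_n\le t_{N_*+1}$ and $v_n\le2^{-2N_*r}\le4^rv_n$.

\section{Selection of the resolution level}\label{sec:sel}

Let $\mathcal N=\{0,\dots,\Nm\}$, where $\Nm$ is the largest integer with
$t_{\Nm}\le(\ln n)^{-2}$. Given a penalty $\pen:\mathcal N\to\R$, the PCO rule
selects the smallest minimizer $\hN$ of
\[
\Crit(N):=\|\hf_{\Nm}-\hf_N\|^2+\pen(N)
=\|\hf_{\Nm}\|^2-\|\hf_N\|^2+\pen(N).
\]
The second expression follows from $\hf_N=P_N\hf_{\Nm}$. As observed in
\cite{HNN}, it identifies PCO with penalized least squares, so our results apply
to both. We write $\hN(\kappa)$ for the level selected by
\[
\pen_\kappa(N):=\kappa\,t_N,\qquad\kappa\ge0 .
\]
Mallows' penalty is $\kappa=2$. The rule of \cite{HNN} with parameter $\lambda$
is the case $d=1$, $\kappa=(\lambda+1)C_\varphi$, where
$C_\varphi=(2A+1)\|\varphi\|_\infty^2$. Adding the optimality inequalities for
two values of $\kappa$ shows that $\hN(\kappa)$ is nonincreasing in $\kappa$.

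We judge a penalty in two ways. It is \emph{minimax} if
$\sup_{f\in\D}\E\|\hf_{\hN}-f\|^2=O(v_n)$. Its \emph{leading constant}
$\mathcal C(\pen)$ is the infimum of the $K\ge1$ such that, for every fixed
bounded density $f$,
\begin{equation}\label{eq:leading}
\E\|\hf_{\hN}-f\|^2\le K\min_{N\in\mathcal N}\E\|\hf_N-f\|^2
+O\Bigl(\frac{\ln n}n\Bigr),
\end{equation}
where the remainder may depend on $f$. The penalty is \emph{efficient} if
$\mathcal C(\pen)=1$.

The constant $\kappa$ can also be chosen from the data. Let $\Nt=\Nm-m_n$, where
the integers $m_n$ tend to infinity and $m_n=o(\ln n)$. Following the threshold
version of the slope algorithm \cite[Section~3.3]{AM}, put
\[
\hk:=\inf\{\kappa\ge0:\ \hN(\kappa)\le\Nt\}
\]
and select $\hN(a\hk)$. The slope heuristic prescribes the multiplier $a=2$.

\section{Main results}\label{sec:res}

Our first result describes the maximal risk
$\mathcal M_n(\kappa):=\sup_{f\in\D}\E\|\hf_{\hN(\kappa)}-f\|^2$ for every
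$\kappa\ge0$.

\begin{thm}[Minimax threshold]\label{thm:threshold}
The penalty $\pen_\kappa$ is minimax if and only if $\kappa>G^*$. More precisely:
\begin{itemize}
\item[(i)] There are $c,C,\delta_0>0$ such that, if
$0<\kappa-G^*\le\delta_0$ and $n\ge n_0(\kappa)$,
\[
\frac{c\,v_n}{\kappa-G^*}\le\mathcal M_n(\kappa)\le\frac{C\,v_n}{\kappa-G^*}.
\]
\item[(ii)] If $0\le\kappa\le G^*$, then
$\mathcal M_n(\kappa)=(G^*+o(1))\,t_{\Nm}\asymp(\ln n)^{-2}$.
\end{itemize}
\end{thm}

The threshold does not depend on $r,q,L$ or $U$. At and below it, selection
gains nothing in the worst case, since $(G^*+o(1))t_{\Nm}$ is also the maximal
risk of $\hf_{\Nm}$. The sufficiency of $\kappa>G^*$ is the counterpart on
$\R^d$ of the condition $K>1$ in \cite{BM97}. The new content is its necessity
and the two sharp estimates.

The next theorem compares this with the behaviour at a fixed density. Its first
part is in substance contained in \cite{Lerasle,LMR}.

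\begin{thm}[The price of a minimax penalty]\label{thm:price}\leavevmode
\begin{itemize}
\item[(i)] If $\kappa>1$, then
$\mathcal C(\pen_\kappa)\le\max\{\kappa-1,(\kappa-1)^{-1}\}$. If $\kappa<1$, then
for every $f\in\D$ one has
$\liminf_n(\ln n)^2\,\E\|\hf_{\hN(\kappa)}-f\|^2>0$.
\item[(ii)] Over all deterministic penalties, with arbitrary dependence on $N$
and $n$,
\[
\inf\{\mathcal C(\pen):\ \pen\text{ is minimax}\}=\max\{1,\,G^*-1\}.
\]
\end{itemize}
\end{thm}

There are thus two minimal penalties, $1$ and $G^*$, and they are distinct by
Proposition~\ref{prop:gap}. Mallows' penalty is always efficient, but it is
minimax only when $G^*<2$. When $G^*>2$, as happens for every $\varphi$ in high
dimension, no deterministic penalty is both. The theorem does not apply to
random penalties such as $2n^{-2}\sum_iK_N(X_i,X_i)$ from \cite{LMR}, which
estimates the variance at each level. One might hope that estimating the single
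constant $\kappa$ would be enough. The following result says when it is.

\begin{thm}[Slope heuristic]\label{thm:slope}
Let $a\ge1$. As $n\to\infty$,
\[
\sup_{f\in\D}\E\|\hf_{\hN(a\hk)}-f\|^2\quad
\begin{cases}
=O(v_n)&\text{if }a>G^*/\Gerg,\\[2pt]
\asymp t_{\Nt}=n^{-o(1)}&\text{if }a<G^*/\Gerg .
\end{cases}
\]
\end{thm}

The algorithm reads the variance at the top levels, where $g_N$ can stay at
$\Gerg$, and uses the result at lower levels, where $g_N$ can be close to $G^*$.
We do not decide the boundary case $a=G^*/\Gerg$.

The unfavourable densities in Theorems~\ref{thm:threshold} and~\ref{thm:slope}
depend on $n$ and are widely spread. Our last result determines how much spread
is needed for a fixed $\kappa$. Let $\D_T$ be the set of $f\in\D$ supported in
the cube $[0,T^{1/d}]^d$ of volume $T$.

\begin{thm}[Rates between the two thresholds]\label{thm:support}
Let $1<\kappa<G^*$. There are $T_0$ and $n_0$ such that, for all $T\ge T_0$ and
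$n\ge n_0$,
\[
\sup_{f\in\D_T}\E\|\hf_{\hN(\kappa)}-f\|^2\ \asymp\
v_n+\min\Bigl\{\frac{T^{d/(2r)}}n,\ \frac1{(\ln n)^2}\Bigr\},
\]
with constants independent of $n$ and $T$.
\end{thm}

The rate $v_n$ is therefore retained exactly when $T=O(1/v_n)$. This effect
differs from the curse of support studied in \cite{RRT}, where the minimax rate
itself deteriorates. Here the rate $v_n$ is attainable on all of $\D$, and the
loss is due to the selection rule.

\section{Numerical values}\label{sec:num}

\subsection{The four-tap Daubechies wavelet}

Let $d=1$ and $\alpha=(1+\sqrt3)/2$, so that $\alpha^2=\alpha+\frac12$. The
scaling function \texttt{db2} is supported in $[0,3]$ and has coefficients
$(a_0,\dots,a_3)=\frac12(\alpha,1+\alpha,2-\alpha,1-\alpha)$. For $x\in[0,1]$
and $y=\varphi(x)$, reproduction of affine functions gives
$\varphi(x+1)=x+\alpha-2y$ and $\varphi(x+2)=1-\alpha-x+y$. Hence
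\[
G(x)=F(x,y):=y^2+(x+\alpha-2y)^2+(1-\alpha-x+y)^2 .
\]
By the refinement equation, the graph of $\varphi$ over $[0,1]$ is the closure
of the orbit of $(0,0)$ under
\[
(x,y)\mapsto\tfrac12(x,\ \alpha y),\qquad
(x,y)\mapsto\tfrac12\bigl(x+1,\ (1-\alpha)y+\alpha x+\alpha^2\bigr).
\]
Checking the vertices shows that both maps send the triangle with vertices
$(0,0)$, $(1,\alpha)$, $(0,\frac12)$ into itself. The convex function $F$ equals
$2$ at the first two vertices and is less than $1$ at the third. Therefore
\[
G^*=G(0)=2 .
\]
For this wavelet Mallows' penalty lies exactly on the threshold. By
Theorem~\ref{thm:threshold}, its maximal risk is of order $(\ln n)^{-2}$, while
every larger constant is minimax.

The same two maps give a linear system for $\varphi$ on the periodic orbit
$\{\frac17,\frac27,\frac47\}$. The resulting values of $G$ are $0.5886$,
$0.5464$ and $0.9032$ to four decimals. Thus $\Gerg<0.68$, and the critical
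multiplier in Theorem~\ref{thm:slope} exceeds $2.94$. The slope heuristic with
$a=2$ is not minimax.

\subsection{Smoother wavelets}

Table~\ref{tab} uses the certified values of Bull \cite[Table~1]{Bull}. From the
dimension shown onwards, neither Mallows' penalty nor the slope heuristic with
$a=2$ is minimax.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\hline
&\texttt{db6}&\texttt{db7}&\texttt{db8}&\texttt{sym6}&\texttt{sym8}\\
\hline
$\max G_1$&1.2517&1.2763&1.2509&1.3620&1.2867\\
Smallest $d$ with $G^*>2$&4&3&4&3&3\\
\hline
\end{tabular}
\caption{Thresholds for some Daubechies wavelets and symlets.}\label{tab}
\end{table}

The experiments of \cite{HNN} use \texttt{db8} with $C_\varphi\approx31.65$. The
sufficient condition given there requires $\lambda+1\ge\frac{4000}9(1+U)$ at
least. The necessary and sufficient condition is
$\lambda>G^*/C_\varphi-1\approx-0.96$, which covers their empirical choice
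$\lambda=0.9$.

\section{Proofs}\label{sec:proofs}

We first state a reduction of the criterion to a deterministic one, and derive
two consequences. We then construct the densities used in the lower bounds. The
proofs of the reduction and of the theorems follow. Write
\[
\ell_N:=\|\hf_N-f\|^2=B_N+W_N,\qquad W_N:=\|\hf_N-f_N\|^2,
\]
and note that $B_N$ is nonincreasing and $W_N$ is nondecreasing in $N$. Put
\[
\rho_N:=B_N+t_N,\qquad R_N:=B_N+g_Nt_N,\qquad
\Gamma_N:=B_N-g_Nt_N+\pen(N),
\]
so that $\gamma\rho_N\le R_N\le G^*\rho_N$. The next statement is an elementary
second-moment version of the concentration bounds in \cite{Lerasle,LMR}.

\begin{proposition}\label{prop:red}
Let $\|f\|_\infty\le U$. There are random variables $S$ and $Z\ge0$, depending
neither on $N$ nor on the penalty, such that $\E Z\le C\ln n/n$ and
\begin{equation}\label{eq:red}
|\Crit(N)-S-\Gamma_N|\le\sqrt{Z\rho_N},\qquad
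|\ell_N-R_N|\le\sqrt{Z\rho_N},\qquad N\in\mathcal N .
\end{equation}
\end{proposition}

The event $\Omega:=\{Z\le(\ln n)^2/n\}$ has probability at least $1-C/\ln n$. On
$\Omega$ we have $Z=o(v_n)$, and therefore
\begin{equation}\label{eq:good}
\Crit(N)=S+\Gamma_N+o(\rho_N+v_n),\qquad \ell_N=R_N+o(\rho_N+v_n),
\end{equation}
uniformly in $N$, in the density and in the penalty. The next two lemmas hold
sample by sample, so they also apply to a random $\kappa$.

\begin{lem}\label{lem:upper}
Let $0<\delta\le1$, $N_0\in\mathcal N$ and $\kappa\ge0$. If
$\kappa\ge g_N+\delta$ for all $N\in\mathcal N$ with $N>N_0$, then
\[
\ell_{\hN(\kappa)}\le\frac C\delta
\Bigl((1+\kappa)\min_{M\in\mathcal N}\rho_M+t_{N_0}\Bigr)+\frac{CZ}{\delta^2}.
\]
\end{lem}

\begin{proof}
For every $N\in\mathcal N$ we have
$\delta\rho_N-(G^*+1)t_{N_0}\le\Gamma_N\le(1+\kappa)\rho_N$. Apply
\eqref{eq:red} to $\Crit(\hN)\le\Crit(M)$, with
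$\sqrt{Z\rho_{\hN}}\le\delta\rho_{\hN}/2+Z/\delta$ and
$\sqrt{Z\rho_M}\le\rho_M+Z$. This gives
\[
\tfrac12\delta\rho_{\hN}\le(2+\kappa)\rho_M+(G^*+1)t_{N_0}+2Z/\delta .
\]
It remains to use $\ell_N\le(G^*+1)\rho_N+Z$.
\end{proof}

\begin{lem}\label{lem:lower}
For every $\eta>0$ there is $C_\eta$ such that the following holds on $\Omega$
for $n\ge n_0(\eta)$. If $f\in\D$, $\kappa\ge0$, and some $H\in\mathcal N$
satisfies $g_H\ge\kappa+2\eta$ and $t_H\ge C_\eta v_n$, then
$\ell_{\hN(\kappa)}\ge\eta t_H/2$.
\end{lem}

\begin{proof}
For $C_\eta\ge1$ large enough, \eqref{eq:bias} gives $B_H\le\eta t_H$, so
$\Gamma_H\le-\eta t_H$. Also $\Gamma_N\ge-R_N$ for every $N$. By
\eqref{eq:good}, the inequality $\Crit(\hN)\le\Crit(H)$ implies
$R_{\hN}\ge\eta t_H-o(R_{\hN}+t_H)$. The second part of \eqref{eq:good}
concludes the proof.
\end{proof}

We turn to the constructions. Fix a smooth density $\chi$ supported in
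$(0,1)^d$. For an integer $p\ge1$ let $w_p:=p^{-d}\mathbf 1_{[0,p)^d}*\chi$. This
density is supported in $[0,p+1]^d$, each of its derivatives is $O(p^{-d})$, and
$\sum_{k\in\Z^d}w_p(\cdot+k)=1$. If $\theta$ is a smooth density on $\T^d$ and
$H\in\N$, then $u=w_p\,\theta(2^H\cdot)$ is therefore a density on $\R^d$, whose
image in $\T^d$ has density $\theta(2^H\cdot)$. Since
$\|u\|_{(s)}\le C_\theta p^{-d/2}2^{Hs}$, we get from \eqref{eq:besov}
\begin{equation}\label{eq:spread}
\|u\|_\infty\le C_\theta\,p^{-d},\qquad \|u\|\le C_\theta\,p^{-d/2},\qquad
\|u\|_B\le C_\theta\,p^{-d/2}\,2^{Hr}.
\end{equation}
It follows that a Besov ball on $\R^d$ puts essentially no constraint on the law
of the observations modulo $\Z^d$.

\begin{lem}\label{lem:comb}
For every $n$ and every probability measure $\mu$ on $\T^d$, there is a smooth
compactly supported density $u_\mu$ with
$\|u_\mu\|_\infty+\|u_\mu\|+\|u_\mu\|_B\le n^{-3}$, and a coupling of
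$X\sim u_\mu$ and $\xi\sim\mu$ such that, almost surely,
\[
|G(2^NX)-G(2^N\xi)|\le n^{-3}\qquad\text{for all }N\in\mathcal N .
\]
\end{lem}

\begin{proof}
Let $\zeta\sim\chi$ be independent of $\xi$. By uniform continuity of $G$, the
inequality holds with $\xi+\sigma\zeta$ in place of $X$ when $\sigma>0$ is small.
The law of $\xi+\sigma\zeta$ on $\T^d$ has a smooth density $\theta$. Take
$u_\mu=w_p\theta$ with $p$ large, use \eqref{eq:spread}, and couple so that
$X=\xi+\sigma\zeta$ modulo $\Z^d$.
\end{proof}

The next lemma maximizes the variance at one level while keeping a uniform gap
at all coarser levels. This gap is what allows us to treat $\kappa=G^*$.

\begin{lem}\label{lem:peak}
There is $\eta_0\in(0,1]$ such that, for every $H\in\N$, some probability
measure $\mu_H$ on $\T^d$ satisfies $G(2^H\xi)=G^*$ for $\mu_H$-almost every
$\xi$, and $g_N(\mu_H)\le G^*-\eta_0$ for $0\le N<H$.
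\end{lem}

\begin{proof}
Let $G^{(j)}(y)$ be the average of $G$ over the $2^{jd}$ solutions $x\in\T^d$ of
$2^jx=y$. These continuous functions are Riemann sums of $G$, so they tend
uniformly to $1$. By Proposition~\ref{prop:gap}, there is a largest $J\ge0$ with
$\max G^{(J)}=G^*$, and there is $\eta_0\in(0,1]$ with $G^{(j)}\le G^*-\eta_0$
for all $j>J$. Choose $y$ with $G^{(J)}(y)=G^*$, and let $\mu_H$ be uniform on
$\{x:2^{H+J}x=y\}$. Then $g_N(\mu_H)=G^{(J+H-N)}(y)$ for $N\le H$. Both claims
follow, the first because $G\le G^*$.
\end{proof}

Finally, a perturbation of small mass produces a bias of the largest possible
order.

\begin{lem}\label{lem:bump}
There is $c_0\in(0,1]$ with the following property. Let $N\in\N$, and let $u$ be
a density with $\|u\|_\infty\le U/2$, $\|u\|_B\le L/2$ and
$\|u-P_Nu\|\le c_02^{-Nr}$. Then there is $f\in\D$, supported in
$[0,1]^d\cup\operatorname{supp}u$, such that
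\[
B_M\ge c_0^2\,2^{-2Nr}\ \text{ for }M\le N,\qquad
|g_M(f)-g_M(u)|\le G^*2^{-Nr}\ \text{ for all }M .
\]
In particular, if $N=N_*$, then $\rho_M\ge c_0^2v_n$ for all $M$.
\end{lem}

\begin{proof}
For $\epsilon\in(0,1]$ and $j\in\N$, consider the sum of disjoint bumps
\[
h(x):=\epsilon\,2^{-Nr}\sum_{k\in\{0,\dots,2^N-1\}^d}\chi\bigl(2^j(2^Nx-k)\bigr).
\]
Then $\int h=\epsilon2^{-Nr-jd}$ and
$\|h\|^2=\epsilon^22^{-2Nr-jd}\|\chi\|^2$. The function $K_N(x,\cdot)$ is bounded
by $G^*2^{Nd}$ and its support meets at most $(4A+2)^d$ bumps. Hence
$\|P_Nh\|_\infty\le C\int h$, with $C$ independent of $j$, and
\[
\|P_Nh\|^2=\int h\,P_Nh\le C\epsilon^22^{-2Nr-2jd}.
\]
Fix $j$ so that this is at most $\|h\|^2/2$. By \eqref{eq:besov},
$\|h\|_B\le C_j\epsilon$. Fix $\epsilon$, independently of $N$, so that
$\|h\|_B\le L/2$ and $\|h\|_\infty\le U/2$. Then
$\|h-P_Nh\|\ge2c_02^{-Nr}$ for some $c_0\in(0,1]$, and
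$f=h+(1-\int h)u$ has the stated properties. For the last claim, recall that
$t_M\ge v_n$ when $M>N_*$.
\end{proof}

For large $n$, the lemma applies to every $u_\mu$ and every $N\le N_*$.

\subsection{Proof of Proposition~\ref{prop:red}}

Let $\nu_n(h)=n^{-1}\sum_i(h(X_i)-\E h(X_i))$ and $\Delta_N=W_N-g_Nt_N$. Then
$\ell_N=R_N+\Delta_N$ and $\|\hf_N\|^2=\|f\|^2-B_N+2\nu_n(f_N)+W_N$. With
$S:=\|\hf_{\Nm}\|^2-\|f\|^2-2\nu_n(f_{\Nm})$, we obtain
\[
\Crit(N)=S+\Gamma_N-\Delta_N-2\nu_n(f_N-f_{\Nm}).
\]
Thus \eqref{eq:red} holds with
\[
Z:=\sum_{N\in\mathcal N}\frac{\bigl(|\Delta_N|+2|\nu_n(f_N-f_{\Nm})|\bigr)^2}{\rho_N}.
\]
As $|\mathcal N|\le C\ln n$, it suffices to show that each term has expectation
at most $C/n$. First,
\[
\E\,\nu_n(f_N-f_{\Nm})^2\le\frac Un\|f_N-f_{\Nm}\|^2\le\frac{UB_N}n .
\]
Next, the variables $Y_i=K_N(X_i,\cdot)-f_N$ are independent and centred in
$\L^2$, and $\|Y_i\|^2\le4G^*nt_N$. In
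\[
W_N=\frac1{n^2}\sum_i\|Y_i\|^2+\frac2{n^2}\sum_{i<j}\langle Y_i,Y_j\rangle
\]
all summands are uncorrelated. The variable $\langle Y_1,Y_2\rangle$ is obtained
by centring $K_N(X_1,X_2)$ in each argument, so
\[
\E\langle Y_1,Y_2\rangle^2\le\E K_N(X_1,X_2)^2\le U\,\E K_N(X_1,X_1)\le UG^*nt_N .
\]
Hence $\Var W_N\le16(G^*t_N)^2/n+2UG^*t_N/n$. By \eqref{eq:var},
$(\E\Delta_N)^2=\|f_N\|^4/n^2\le UG^*t_N/n$, because
$\|f_N\|^2\le\min(U,G^*nt_N)$. Since $t_N\le1$, we conclude that
$\E\Delta_N^2\le Ct_N/n$.\hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:threshold}}

Let $\kappa>G^*$ and $\delta=\min(1,\kappa-G^*)$. Since $\rho_{N_*}\le Cv_n$,
Lemma~\ref{lem:upper} with $N_0=0$ gives, for large $n$,
\begin{equation}\label{eq:suff}
\mathcal M_n(\kappa)\le\frac{C(1+\kappa)v_n}\delta+\frac{C\ln n}{\delta^2n}.
\end{equation}
This proves that $\pen_\kappa$ is minimax, and gives the upper bound in (i).

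For the lower bound in (i), let $\delta=\kappa-G^*\le\delta_0$, put
$c_1=\eta_0c_0^2$, and let $H$ be the largest integer with
$\delta t_H\le c_1v_n/4$. Then $t_H\ge cv_n/\delta$, and $H\in\mathcal N$ for
large $n$. Apply Lemma~\ref{lem:bump} with $N=N_*$ and $u=u_{\mu_H}$. The
resulting $f\in\D$ has $g_M=g_M(\mu_H)+o(1)$ uniformly in $M\in\mathcal N$. Hence,
for $M<H$,
\[
\Gamma_M\ge(\eta_0-o(1))\rho_M\qquad\text{and}\qquad\eta_0\rho_M\ge c_1v_n .
\]
If $\delta_0$ is small enough, \eqref{eq:bias} gives $B_H\le c_1v_n/4$, and then
\[
\Gamma_H\le B_H+(\delta+o(1))t_H\le(c_1/2+o(1))\,v_n .
\]
By \eqref{eq:good}, on $\Omega$ we have $\hN(\kappa)\ge H$, and so
$\ell_{\hN(\kappa)}\ge(\gamma-o(1))t_H$. Since $\P(\Omega)\to1$, (i) follows.

Now let $\kappa\le G^*$. Monotonicity of $\hN(\cdot)$, $B_N$ and $W_N$ gives
$\ell_{\hN(\kappa)}\le\ell_{\hN(G^*+1)}+W_{\Nm}$. By \eqref{eq:suff} and
\eqref{eq:var}, $\mathcal M_n(\kappa)\le O(v_n)+G^*t_{\Nm}$, which is the upper
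bound in (ii).

For the lower bound take $f=u_\mu$ with $\mu=\mu_{\Nm}$. This density belongs to
$\D$ for large $n$. Put $\widehat g_N=n^{-1}\sum_iG(2^NX_i)$. The following three
statements hold simultaneously with probability tending to one.
\begin{itemize}
\item $\widehat g_{\Nm}\ge G^*-n^{-3}$. This holds almost surely, by
Lemmas~\ref{lem:comb} and~\ref{lem:peak}.
\item $\widehat g_N\le G^*-\eta_0/2$ for all $N<\Nm$. By Chebyshev's inequality
this fails with probability $O(\ln n/n)$.
\item $|X_i-X_j|_\infty>2A$ for all $i\ne j$. This fails with probability at most
$n^2(4A)^d\|f\|_\infty=O(1/n)$.
\end{itemize}
On this event $K_N(X_i,X_j)=0$ for all $i\ne j$ and $N\ge0$, so
$\|\hf_N\|^2=\widehat g_Nt_N$. With the penalty $\pen_{G^*}$,
\[
\Crit(N)-\|\hf_{\Nm}\|^2=(G^*-\widehat g_N)\,t_N .
\]
This is at least $\eta_0/(2n)$ for $N<\Nm$, and at most $n^{-3}$ for $N=\Nm$.
Thus $\hN(G^*)=\Nm$ for large $n$, and by monotonicity $\hN(\kappa)=\Nm$.
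Finally,
\[
\ell_{\Nm}\ge\bigl(\|\hf_{\Nm}\|-\|f\|\bigr)^2=(G^*-o(1))\,t_{\Nm},
\]
which proves (ii).\hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:price}}

For a fixed density, $g_N\to1$ as $N\to\infty$. This follows from the
Riemann--Lebesgue lemma, after approximating $G$ uniformly by trigonometric
polynomials. For $\kappa<1$, the claim in (i) is then Lemma~\ref{lem:lower} with
$H=\Nm$ and $\eta=(1-\kappa)/3$.

Let $\kappa>1$, let $f$ be bounded, and let $\epsilon>0$ be small. We have
$|g_N-1|t_N\le\epsilon t_N+C_{f,\epsilon}/n$ and
$\sqrt{Z\rho_N}\le\epsilon\rho_N+Z/\epsilon$. By \eqref{eq:red}, the quantities
$\Crit(N)-S$ and $\ell_N$ differ from $B_N+(\kappa-1)t_N$ and $\rho_N$,
respectively, by at most $2\epsilon\rho_N+Z'$, where $\E Z'=O(\ln n/n)$. Hence,
for every $M\in\mathcal N$,
\[
\bigl(\min(1,\kappa-1)-2\epsilon\bigr)\rho_{\hN}
\le\bigl(\max(1,\kappa-1)+2\epsilon\bigr)\rho_M+2Z' .
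\]
Passing from $\rho$ to $\ell$ and taking expectations gives \eqref{eq:leading}
with a constant that tends to $\max\{\kappa-1,(\kappa-1)^{-1}\}$ as
$\epsilon\to0$. This proves (i).

The upper bound in (ii) follows from (i) and Theorem~\ref{thm:threshold}: take
$\kappa=2$ if $G^*<2$, and let $\kappa\downarrow G^*$ otherwise. For the lower
bound we may assume $G^*>2$. Let $\pen$ be a deterministic penalty whose maximal
risk over $\D$ is at most $C_1v_n$, and fix $b\in(1,G^*-1)$. We show that
$\mathcal C(\pen)\ge b$. Fix $r'\in(0,r)$ and put
\[
H=H_n:=\Bigl\lfloor\frac{\log_2n}{2r'+d}\Bigr\rfloor,\qquad\tau_n:=t_{H}.
\]
Then $\tau_n\to0$ and $v_n=o(\tau_n)$, and $H\in\mathcal N$ for large $n$.

\medskip\noindent\emph{Step 1: a minimax penalty is large.}
Fix $j\ge1$ with $\gamma\min(c_0^24^{rj},2^{jd})\ge3C_1$. Let $M_n$ minimize
$\pen$ over $\mathcal I=\{M:N_*-j<M\le N_*+j\}$. We claim that, uniformly in
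$H\le N\le\Nm$,
\begin{equation}\label{eq:large}
\pen(N)-\pen(M_n)\ge(G^*-o(1))\,t_N .
\end{equation}
Given such an $N$, apply Lemma~\ref{lem:bump} at level $N_*-j$ to $u_{\mu_N}$.
The resulting $f\in\D$ has $g_N=G^*-o(1)$, and $\gamma\rho_M\ge3C_1v_n$ for
$M\notin\mathcal I$. By \eqref{eq:good}, on $\Omega$ we have $\ell_M>2C_1v_n$ for
$M\notin\mathcal I$. Markov's inequality gives
$\P(\ell_{\hN}\le2C_1v_n)\ge1/2$, so some sample in $\Omega$ has
$\hN\in\mathcal I$. For this sample, $B_N$ and $\rho_{\hN}$ are
$O(v_n)=o(t_N)$. The inequality $\Crit(N)\ge\Crit(\hN)$ then reads
\[
\pen(N)-g_Nt_N\ge\pen(\hN)-o(t_N)\ge\pen(M_n)-o(t_N).
\]
As the penalty is deterministic, this proves \eqref{eq:large}.

\medskip\noindent\emph{Step 2: a large penalty underfits one fixed density.}
Let $\psi$ be a compactly supported wavelet associated with $\varphi$, put
$\Psi(x)=\psi(x_1)\varphi(x_2)\cdots\varphi(x_d)$, and set
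\[
e_H:=\sum_{k\in\{0,\dots,2^{H-1}-1\}^d}\Psi(2^{H-1}\cdot-k).
\]
These functions are uniformly bounded and supported in a fixed cube. Moreover
$\int e_H=0$, $\|e_H\|=1$ and $e_H\in\V_H\ominus\V_{H-1}$. Let $f^0$ be a smooth
compactly supported density that is positive on this closed cube, and define
\[
f:=f^0+\sum_{k\ge1}\sqrt{b\,\tau_{n_k}}\;e_{H_{n_k}} .
\]
Choose $n_1<n_2<\cdots$ growing so fast that the series converges uniformly,
$f\ge0$, $H_{n_{k-1}}\le M_{n_k}<H_{n_k}$, and
$\sum_{l>k}\tau_{n_l}=o(\tau_{n_k})$. Then $f$ is a continuous compactly
supported density.

We argue along $n=n_k$. At levels $N\ge M_n$, the squared bias of $f^0$ is
$O(v_n)$ and the terms of index less than $k$ belong to $\V_N$. Therefore
\[
B_N=(b+o(1))\tau_n\quad(M_n\le N<H),\qquad B_N=o(\tau_n)\quad(N\ge H).
\]
Since $g_N\to1$, we have $\E\ell_H\le R_H=(1+o(1))\tau_n$. On the other hand,
apply \eqref{eq:good} with $\|f\|_\infty$ in place of $U$, together with
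\eqref{eq:large}. On $\Omega$, for all $N\ge H$,
\[
\Crit(N)-\Crit(M_n)\ge(G^*-1-b-o(1))\,t_N>0 .
\]
Thus $\hN<H$ and $\ell_{\hN}\ge B_{H-1}=(b+o(1))\tau_n$ with probability tending
to one. As $\ln n/n=o(\tau_n)$, inequality \eqref{eq:leading} fails for every
$K<b$. Letting $b\uparrow G^*-1$ completes the proof.\hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:slope}}

Write $H=\Nt$. Constants may now depend on $a$. We have $\hN(\kappa)\le H$ if and
only if some $M\le H$ satisfies $\Crit(M)\le\Crit(N)$ for all $N>H$. Hence the
infimum defining $\hk$ is attained, and
\begin{equation}\label{eq:minmax}
\hk=\min_{M\le H}\ \max_{H<N\le\Nm}\ \frac{\|\hf_N\|^2-\|\hf_M\|^2}{t_N-t_M}.
\end{equation}

Let $\Omega'=\{Z\le t_H/\ln n\}$. Since $t_H=n^{-o(1)}$, this event contains
$\Omega$ for large $n$, and its complement has probability at most
$n^{-1+o(1)}$. By \eqref{eq:red}, $\ell_N\le C(1+Z)$ for all $N$. The complement
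of $\Omega'$ therefore contributes $o(v_n)$ to the risk, uniformly over $\D$.

On $\Omega'$, the bounds \eqref{eq:red} and $B_H=o(t_H)$ give, uniformly in
$f\in\D$ and $M\le H<N$,
\[
0\le\|\hf_N\|^2-\|\hf_M\|^2=g_Nt_N-g_Mt_M+(1+o(1))B_M+o(t_N).
\]
Each ratio in \eqref{eq:minmax} is thus at least $g_N-G^*2^{H-N}-o(1)$. Bounding
the maximum over $N$ from below by the average and using \eqref{eq:erg}, we find
\begin{equation}\label{eq:klow}
\hk\ge\frac1{m_n}\sum_{N=H+1}^{\Nm}g_N-\frac{G^*}{m_n}-o(1)\ge\Gerg-o(1).
\end{equation}
Taking $M=H$ in \eqref{eq:minmax}, we also have, for large $n$,
\begin{equation}\label{eq:kup}
\hk\le\max_{H<N\le\Nm}\frac{g_Nt_N-g_Ht_H}{t_N-t_H}+o(1)\le3G^* .
\end{equation}

If $a\Gerg>G^*$, then $G^*+\delta\le a\hk\le3aG^*$ on $\Omega'$ for some fixed
$\delta\in(0,1]$ and all large $n$. Lemma~\ref{lem:upper} with $N_0=0$ bounds the
loss on $\Omega'$ by $C(v_n+Z)$, which proves the first case.

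Suppose that $a\Gerg<G^*$. Since $a\ge1$, on $\Omega'$ we have
$\hN(3aG^*)\le\hN(a\hk)\le H$, and so
$\ell_{\hN(a\hk)}\le\ell_{\hN(3aG^*)}+W_H$. By \eqref{eq:suff} and
\eqref{eq:var}, the maximal risk is $O(t_H)$.

For the lower bound put $\eta=(G^*-a\Gerg)/4$. Fix a dyadic cube
$2^{-j}(k+[0,1)^d)$, with $j\in\N$ and $k\in\Z^d$, on which $G\ge G^*-\eta$. Let
$\xi\in[0,1)^d$ be distributed according to an invariant measure attaining
$\Gerg$, and let $\mu$ be the law of $2^{-H}(k+\xi)$. Then
\[
g_{H-j}(\mu)\ge G^*-\eta,\qquad g_N(\mu)=\E G(2^{N-H}\xi)=\Gerg\quad(N\ge H).
\]
Take $f=u_\mu$. On $\Omega$, \eqref{eq:kup} gives
$a\hk\le a\Gerg+o(1)=G^*-4\eta+o(1)$, so $g_{H-j}(f)\ge a\hk+2\eta$ for large
$n$. Lemma~\ref{lem:lower} at level $H-j$ yields
$\ell_{\hN(a\hk)}\ge\eta2^{-jd-1}t_H$ on $\Omega$.\hfill$\qed$

\subsection{Proof of Theorem~\ref{thm:support}}

Constants may now depend on $\kappa$. We first show that, for $T\ge1$,
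\begin{equation}\label{eq:equi}
|g_N(f)-1|\le C\sqrt T\,2^{-Nr},\qquad f\in\D_T,\ N\in\N .
\end{equation}
Let $E_Nh(x)$ be the average of $h$ over $x+[0,2^{-N}]^d$. The function
$G(2^N\cdot)-1$ has mean zero on every such cube, so its integral against $E_Nh$
vanishes for every integrable $h$. For an integer $s>r$, it follows that
\[
g_N-1=\int\bigl(G(2^Nx)-1\bigr)\,(I-E_N)^sf(x)\,dx .
\]
The function $(I-E_N)^sf$ is supported in a cube of volume at most $CT$. The
Fourier multiplier of $I-E_N$ is bounded by $C\min(1,2^{-N}|\omega|)$, whence
\[
\|(I-E_N)^sf\|^2\le C\sum_{j\ge0}\min(1,2^{j-N})^{2s}L^22^{-2jr}\le C\,2^{-2Nr}.
\]
The Cauchy--Schwarz inequality now gives \eqref{eq:equi}.

Put $\delta=\min(1,(\kappa-1)/2)$. Let $N_0$ be the smaller of $\Nm$ and the
first level at which the right-hand side of \eqref{eq:equi} is at most $\delta$.
Then $t_{N_0}\le C\min(T^{d/(2r)}/n,\,t_{\Nm})$, and $\kappa\ge g_N+\delta$ for
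$N_0<N\le\Nm$. Lemma~\ref{lem:upper} gives the upper bound.

For the lower bound, use \eqref{eq:besov} and \eqref{eq:spread} to fix $p_0$ such
that $u=w_{p_0}$ satisfies the hypotheses of Lemma~\ref{lem:bump} for every $N$.
Take $T_0\ge(p_0+1)^d$. The lemma with $N=N_*$ gives $f\in\D_T$ with
$\rho_M\ge c_0^2v_n$ for all $M$. By \eqref{eq:good}, the risk at this density is
at least $cv_n$.

Finally, since $\kappa<G^*$, we can fix a smooth density $\theta$ on $\T^d$ with
$2\eta:=\int G\theta-\kappa>0$. Put $p=\lfloor T^{1/d}\rfloor-1$, and let $H$ be
the largest level in $\mathcal N$ with $C_\theta p^{-d/2}2^{Hr}\le L$. If $T_0$
is large enough, this level exists, and $f=w_p\,\theta(2^H\cdot)$ belongs to
$\D_T$ by \eqref{eq:spread}. Moreover,
\[
g_H(f)=\kappa+2\eta,\qquad t_H\asymp\min\bigl(T^{d/(2r)}/n,\ t_{\Nm}\bigr).
\]
If $t_H\ge C_\eta v_n$, Lemma~\ref{lem:lower} shows that the risk at $f$ is at
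least $ct_H$. Otherwise the bound $cv_n$ already has the required
order.\hfill$\qed$

\end{document}
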